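# Eliciting from One Outcome What Can Be Verified from Many

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider which multiple-choice questions about a random event can be truthfully elicited without asking for the distribution of the event. Payments lie in $[0,1]$, the principal observes a single outcome, and a wrong answer must cost the expert a definite amount, called the gap. We show that a question can be elicited with short reports and a non-negligible gap exactly when a short correct answer can be verified from a few independent samples. The equivalence is polynomial in the parameters and in $\log n$, where $n$ is the number of outcomes. It requires no convexity or regularity of the question.

Specifically, a question with $m$ answers that can be verified from $k$ samples can be elicited with $O(k\log n\,(k\log n+\log m))$ bits and a gap of order $1/(k\log(nk))$. Conversely, $b$ bits and a gap $\gamma$ yield verification from $O(b/\gamma^2)$ samples, and this is optimal. For yes/no questions, the length $k^2\log^2 n$ and the gap $1/(k\log n)$ are both worst-case optimal up to constants, when $k$ lies between a constant and a small power of $n$. When the tests are efficient, an interactive version lets the principal run in polynomial time.

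**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, multiple-choice questions, scoring rules, sample complexity

## 1. INTRODUCTION

Suppose that an expert knows the distribution of a future event with a very large number $n$ of outcomes, such as the prices of many stocks or the medical record of the next patient. A principal would like to ask *"Up to 0.05, which two stocks have the highest rank correlation?"*, or *"Up to 1%, how accurate will this learning algorithm be on average, once trained on a thousand records?"*. She will see one outcome and pay the expert accordingly. A proper scoring rule would let her buy the entire distribution, but nobody can write that distribution down. Which questions can she have answered with a report of reasonable length?

Lambert and Shoham [17] settled the case in which the report is the answer itself: a question admits a strictly proper payoff if and only if its answers divide the simplex into a power diagram. Most questions fail this condition, often because their cells are not convex. The same authors observed that the principal may then ask a finer question that implies the one of interest. Their results do not say how long the finer report must be, or how much a wrong report costs.

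Much of the later work measures a report by its dimension. This is the elicitation complexity of Lambert, Pennock and Shoham [16], developed by Frongillo and Kash [11] and, recently, Finocchiaro et al. [10]. Its value depends on the regularity imposed on reports, and it does not measure the strength of incentives. Casalaina-Martin et al. [6] showed that several independent observations can reduce the dimension substantially, and Azrieli et al. [3] study how the principal's data determine what she can elicit. A principal who forecasts a single event, however, has only one observation.

We measure a questionnaire by the number of bits in a report, and by the *gap*, the least expected loss caused by a wrong answer when payments lie in $[0,1]$. Bounded payments are standard in the optimization of scoring rules [13], and the gap comes from the literature on rational proofs [2, 12]. With these two measures the problem has a general solution. Up to a polynomial in the parameters and in $\log n$, *the cost of eliciting an answer from one outcome equals the cost of verifying an answer from independent samples*. The samples are hypothetical, and the principal never draws them.

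Thus every real parameter that can be estimated from $k$ samples can be elicited, to the same accuracy, with $O(k^2\log^2 n)$ bits. Every lower bound on sample complexity becomes a lower bound for questionnaires. And if the expert names his answer first, any follow-up questions and additional observations can be removed at polynomial cost. For yes/no questions we also determine the worst-case length and gap up to constants, for $k$ between a constant and $n^{1/40}$.

Our payoff is a logarithmic score with a charge for the length of the report, as in minimum complexity estimation [4]. Several of its ingredients are known. Boosting produces simple models that fool a class of tests [20, 21], and Dwork and Tankala [9] apply such models to sample-based property testers. A distinguisher can be used to improve the logarithmic score [1]. Closest to our argument, Błasiok et al. [5] show that minimizers of a size-penalized loss are multicalibrated, since a violation would pay for a larger model. We use that idea to provide incentives. The usual hybrid argument would turn a $k$-sample test into a score improvement of order $1/k^2$. We obtain order $1/k$, which is what allows the construction to meet both of our lower bounds.

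Sections 2 and 3 give the model and notation. Section 4 proves the equivalence, and Section 5 shows that its bounds are tight. Section 6 treats the computation of payments, and Section 7 gives examples.

## 2. MODEL

The event has a finite set $\Omega$ of $n\ge2$ outcomes. Its distribution $P\in\Delta(\Omega)$ is known to a risk-neutral expert. Following [17], a *question* $\Upsilon$ assigns to each answer $a$ the set $\Upsilon(a)\subseteq\Delta(\Omega)$ of distributions for which $a$ is correct. These sets, called cells, cover $\Delta(\Omega)$. We make no other assumption on them.

*Definition 1.* A *menu* for $\Upsilon$ consists of a finite set $\mathcal R$ of reports, a payoff $\Pi:\mathcal R\times\Omega\to[0,1]$, and an answer $\psi(r)$ for each report $r$. It has *length* $b\ge1$ if $|\mathcal R|\le2^b$. It has *gap* $\gamma>0$ if
$$\mathop{\mathbb E}_{\omega\sim P}\Pi(r,\omega)\le\max_{r'}\mathop{\mathbb E}_{\omega\sim P}\Pi(r',\omega)-\gamma\qquad\text{whenever }P\notin\Upsilon(\psi(r)).$$

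Once redundant reports are deleted, the sets on which the reports are optimal form, in the terms of [17], a directly implementable question that implies $\Upsilon$. The gap ensures that nearly optimal reports also give correct answers.

A positive gap requires the question to have some tolerance, as in the examples above. Indeed, a report that is optimal at $P$ loses less than $\gamma$ at every distribution whose total variation distance from $P$ is less than $\gamma/2$.

We compare the principal with a statistician who cannot make payments but has samples. A *test on $k$ samples* is a function $T:\Omega^k\to[0,1]$, read as a probability of acceptance. We write $T(P)$ for its expectation on $k$ independent draws from $P$.

*Definition 2.* A question is *$(k,m)$-verifiable* if there are at most $m$ answers $a$, each with a test $T_a$ on $k$ samples, such that for every $P$:

- $T_a(P)\ge1/2$ for at least one of these answers;
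- $T_a(P)\le1/4$ for each of them that is wrong under $P$.

This is a form of non-interactive verification of distribution properties [7], with the answer serving as the proof. For instance, a yes/no question that can be answered from $k$ samples with error probability at most $1/4$ is $(k,2)$-verifiable.

Some of our results concern more powerful questionnaires, including the dynamic ones suggested in [17].

*Definition 3.* In a *mechanism with $j$ observations*, the principal draws a private random seed, has a finite exchange of messages with the expert, and selects an answer. She then observes $j$ independent outcomes and makes a payment in $[0,1]$. The mechanism has *length* $b\ge1$ if, for each seed, the expert can send at most $2^b$ different sequences of messages. It has *gap* $\gamma$ if, for every $P$, each strategy that leads to a wrong answer with probability $p$ earns at least $\gamma p$ less than an optimal strategy. It is *committed* if the expert speaks first and his first message determines the answer.

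A menu is a committed mechanism with one observation, and the two definitions of the gap agree for menus.

## 3. NOTATION

We write $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$, so that $\langle f,P\rangle$ is the expectation of $f$ under $P$. The expected payoff of a report is $\Pi(r,P)$. For a given menu or mechanism, $V(P)$ is the largest expected payoff available to the expert. With one observation, $V$ is a maximum of linear functions, hence convex.

We let $[h]=\{1,\dots,h\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## 4. CHARACTERIZATION RESULTS

### 4.1 From tests to payoffs

The expert will describe a model $Q$ of the event by a short list of corrections to the uniform distribution. We arrange that, whenever a test distinguishes $Q$ from $P$, one more correction gains more than it costs.

Let $T$ be a test on $k$ samples, and let $N=2k$. Let $U(z_1,\dots,z_N)$ be the average of $T(z_{i_1},\dots,z_{i_k})$ over all ordered $k$-tuples of distinct indices in $[N]$. Then $U$ is symmetric, and $U(P)=T(P)$ for every $P$. For $s\in\Omega^{N-1}$, define
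$$g_{T,s}(\omega)=U(\omega,s)\in[0,1].$$
These functions will be the corrections. Averaging over twice as many samples as $T$ needs makes their variance small.

LEMMA 4.1. *For every $M\in\Delta(\Omega)$,*
$$\mathop{\mathbb E}_{s\sim M^{N-1}}\operatorname{Var}_M(g_{T,s})\le\frac1{8N}.$$

PROOF. Symmetrizing $T$ does not change $U$, so assume that $T$ is symmetric. Let $z_1,\dots,z_N$ be independent with law $M$. Hoeffding's decomposition [14] gives symmetric functions $f_i$ of $i$ variables such that, for every $k$-element set $I$,
$$T(z_I)=\sum_{J\subseteq I}f_{|J|}(z_J),$$
where $f_0$ is constant and each other $f_i$ has mean zero in each of its arguments. Terms with different sets $J$ are therefore orthogonal. With $v_i=\mathbb Ef_i^2$, we have $\sum_{i\ge1}\binom kiv_i=\operatorname{Var}T\le1/4$.

A random $k$-element subset of $[N]$ contains a given $i$-element set with probability $p_i=\binom ki/\binom Ni\le2^{-i}$. Hence $U=\sum_{|J|\le k}p_{|J|}f_{|J|}(z_J)$. Subtracting the mean over $z_1$ leaves the terms with $1\in J$. The quantity to be bounded is thus
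$$\sum_{i=1}^k\frac iN\binom Nip_i^2v_i=\frac1N\sum_{i=1}^kip_i\binom kiv_i\le\frac1{8N},$$
because $i2^{-i}\le1/2$. $\square$

For $0<\varepsilon\le1$, let $\mathcal E$ be the set of numbers $\pm\varepsilon2^{-i}$, where $i$ is an integer and $0\le i\le\log_2(4k/\varepsilon)$.

LEMMA 4.2. *If $|T(P)-T(Q)|\ge\varepsilon$, then there exist $s\in\Omega^{N-1}$ and $\eta\in\mathcal E$ such that*
$$\eta\langle g_{T,s},P\rangle-\ln\langle e^{\eta g_{T,s}},Q\rangle\ge\frac{\varepsilon^2}{10k}.\tag{1}$$

PROOF. STEP 1. Let $M_\lambda=\lambda Q+(1-\lambda)P$ and $\varphi(\lambda)=T(M_\lambda)=U(M_\lambda)$. Differentiating the product measure in $T(M_\lambda)$ gives $k$ terms, each of absolute value at most 1, so $|\varphi'|\le k$. Doing the same in $U(M_\lambda)$ gives
$$\varphi'(\lambda)=N\mathop{\mathbb E}_{s\sim M_\lambda^{N-1}}\langle g_{T,s},Q-P\rangle.\tag{2}$$
Since
$$\int_0^1|\varphi'(\lambda)|\,d\lambda\ge\varepsilon=\int_0^1\frac{\varepsilon}{2\sqrt\lambda}\,d\lambda,$$
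some $\lambda\in(0,1]$ satisfies $|\varphi'(\lambda)|\ge\varepsilon/(2\sqrt\lambda)$. For this $\lambda$ we have $\sqrt\lambda\ge\varepsilon/(2k)$. We can therefore choose $\eta\in\mathcal E$, with sign opposite to that of $\varphi'(\lambda)$, such that $|\eta|=\theta\varepsilon\sqrt\lambda$ for some $\theta\in[1/2,1]$.

STEP 2. We have $e^x\le1+x+x^2$ for $|x|\le1$. So every $g:\Omega\to[0,1]$ satisfies
$$\ln\langle e^{\eta g},Q\rangle\le\eta\langle g,Q\rangle+\eta^2\operatorname{Var}_Q(g).$$
Also $\operatorname{Var}_Q(g)\le\operatorname{Var}_{M_\lambda}(g)/\lambda$, because $M_\lambda\ge\lambda Q$. Draw $s$ from $M_\lambda^{N-1}$. By (2) and Lemma 4.1, the left side of (1) has expectation at least
$$\frac{|\eta\varphi'(\lambda)|}N-\frac{\eta^2}{8N\lambda}\ge\frac{\varepsilon^2}{N}\left(\frac\theta2-\frac{\theta^2}8\right)\ge\frac{7\varepsilon^2}{64k}\ge\frac{\varepsilon^2}{10k}.$$
Some $s$ attains this value. $\square$

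THEOREM 4.1. *Let $\mathcal T$ be a set of $m$ tests on $k$ samples, and let $0<\varepsilon\le1$. There exist a finite set $\mathcal R$, a payoff $\Pi:\mathcal R\times\Omega\to[0,1]$, distributions $(Q_r)_{r\in\mathcal R}$ and a number $\gamma$, with*
$$\log_2|\mathcal R|\le\frac{Ck\ln n}{\varepsilon^2}\Big(k\ln n+\ln\frac m\varepsilon\Big),\qquad\gamma\ge\frac{c\,\varepsilon^2}{k\ln(nk/\varepsilon)},$$
*such that $\Pi(r,P)\le V(P)-\gamma$ whenever $|T(P)-T(Q_r)|\ge\varepsilon$ for some $T\in\mathcal T$.*

PROOF. STEP 1. We construct the payoff. Let
$$\delta=\frac{\varepsilon^2}{40k},\qquad H=\Big\lceil\frac{\ln n}\delta\Big\rceil+1,\qquad W=\ln\frac n\delta+\delta H.$$
A *correction* is a triple $(T,s,\eta)\in\mathcal T\times\Omega^{N-1}\times\mathcal E$. A report $r$ is a sequence of $|r|\le H$ corrections. The empty report $\emptyset$ has the uniform distribution as its model. If $r'$ is $r$ followed by $(T,s,\eta)$, let
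$$Q_{r'}(\omega)=(1-\delta)\frac{Q_r(\omega)\,e^{\eta g_{T,s}(\omega)}}{\langle e^{\eta g_{T,s}},Q_r\rangle}+\frac\delta n.\tag{3}$$
Define
$$S(r,\omega)=\ln Q_r(\omega)-\delta|r|,\qquad\Pi=1+\frac SW,\qquad\gamma=\frac\delta W.$$
Since $\delta/n\le Q_r(\omega)\le1$, the payoff lies in $[0,1]$.

The bound on $\gamma$ follows from $W\le2\ln n+\ln(1/\delta)+2\delta$. There are at most $mn^{2k-1}\cdot16k/\varepsilon$ corrections, and the number of reports is at most the $(H+1)$-th power of this number. This gives the bound on $|\mathcal R|$.

STEP 2. Suppose that $|T(P)-T(Q_r)|\ge\varepsilon$. It suffices to find a report whose expected score $S$ exceeds that of $r$ by at least $\delta$.

If $|r|=H$, the empty report will do, since
$$S(r,P)\le-\delta H\le-\ln n-\delta=S(\emptyset,P)-\delta.$$
If $|r|<H$, append the correction given by Lemma 4.2 to obtain $r'$. Dropping the term $\delta/n$ in (3), we get
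$$S(r',P)-S(r,P)\ge4\delta+\ln(1-\delta)-\delta\ge\delta.\qquad\square$$

The model $Q_r$ need not be close to $P$ in total variation. It agrees with $P$ on the tests, and the principal can answer her question as if $Q_r$ were true.

THEOREM 4.2. *Every $(k,m)$-verifiable question has a menu of length at most $Ck\ln n\,(k\ln n+\ln m)$ and gap at least $c/(k\ln(nk))$.*

PROOF. Apply Theorem 4.1 to the tests $T_a$ with $\varepsilon=1/4$. For each $r$, the first condition of Definition 2, applied to $Q_r$, gives an answer $a=\psi(r)$ with $T_a(Q_r)\ge1/2$. If this answer is wrong under $P$, then $T_a(P)\le1/4$, so $r$ loses at least $\gamma$. $\square$

### 4.2 From payoffs to tests

The converse follows from uniform convergence, and holds for general mechanisms.

THEOREM 4.3. *Suppose that $\Upsilon$ has a mechanism with $j$ observations, length $b$ and gap $\gamma$. Let $k=j\lceil256b/\gamma^2\rceil$. Then a randomized procedure that uses $k$ samples answers $\Upsilon$ correctly with probability at least $7/8$, for every $P$. If the mechanism is committed, then $\Upsilon$ is also $(k,2^b)$-verifiable.*

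PROOF. Divide the samples into $K=k/j$ blocks of $j$ outcomes. For a seed $\rho$ and a sequence $\tau$ of messages of the expert, let $\pi(\rho,\tau)$ be the expected payment under $P$, and let $\hat\pi(\rho,\tau)$ be the average payment over the blocks. Let
$$D=\mathop{\mathbb E}_\rho\max_\tau|\hat\pi(\rho,\tau)-\pi(\rho,\tau)|.$$
By Hoeffding's lemma and the usual bound on a maximum of subgaussian variables,
$$\mathbb ED\le\sqrt{\frac{(b+1)\ln2}{2K}}\le\frac\gamma{16}.$$
A pure strategy and a seed determine $\tau$. So the empirical value of every strategy, computed from $\hat\pi$, is within $D$ of its true value.

The procedure picks a strategy of largest empirical value, simulates the exchange with a fresh seed, and returns the resulting answer. This strategy is within $2D$ of optimal. Its answer is therefore wrong with probability at most $2\mathbb ED/\gamma\le1/8$.

Now suppose that the mechanism is committed. At most $2^b$ answers can be selected. Let $T_a$ accept when some strategy that selects $a$ has empirical value within $\gamma/2$ of the largest. By Markov's inequality, $D<\gamma/4$ with probability at least $3/4$. In that event, the answer of a fixed optimal strategy is accepted and every wrong answer is rejected. $\square$

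Define the *elicitation cost* $e(\Upsilon)$ as the infimum of $b+1/\gamma$ over menus for $\Upsilon$. Define the *verification cost* $v(\Upsilon)$ as the least value of $k+\log_2m$ for which $\Upsilon$ is $(k,m)$-verifiable. Either may be infinite. Theorems 4.2 and 4.3 give the following two corollaries.

COROLLARY 4.1. *For every question $\Upsilon$,*
$$v(\Upsilon)\le C\,e(\Upsilon)^3\qquad\text{and}\qquad e(\Upsilon)\le C\,v(\Upsilon)^2\ln^2n.$$
*In particular, a family of questions has elicitation cost polynomial in $\log n$* if and only if *it has verification cost polynomial in $\log n$.*

COROLLARY 4.2. *If $\Upsilon$ has a committed mechanism with $j$ observations, length $b$ and gap $\gamma$, then it has a menu of length at most $CK^2\ln^2n$ and gap at least $c/(K\ln(nK))$, where $K=j\lceil b/\gamma^2\rceil+b$.*

## 5. TIGHTNESS

For two answers and $k\le n$, Theorem 4.2 gives a length of order $k^2\ln^2n$ and a gap of order $1/(k\ln n)$. We show that, in the ranges stated below, neither can be improved even if the other requirement is dropped.

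To a test $T$ on $k$ samples we associate the yes/no question $\Upsilon_T$: *"Does $T$ usually accept?"*. The answer *yes* is wrong exactly when $T(P)\le1/4$, and *no* is wrong exactly when $T(P)\ge3/4$. The tests $T$ and $1-T$ show that $\Upsilon_T$ is $(k,2)$-verifiable. Our constructions use only a subset of $\Omega$, and the tests may be extended arbitrarily to the other outcomes.

### 5.1 The gap

Each change of the correct answer along a segment forces $V$ to bend, and a bounded convex function can bend only so much. Dyadic arguments of this kind are familiar from the theory of differences of convex functions [15].

THEOREM 5.1. *For all $k\ge64$ and $n\ge2$, there is a $(k,2)$-verifiable yes/no question for which every mechanism with one observation, of any length, has gap*
$$\gamma\le\frac{256}{k\lfloor\log_2n\rfloor}.$$

PROOF. STEP 1. Let $L=\lfloor\log_2n\rfloor$, and take $\{0,1\}^L$ as outcomes. For a string $w$ of length less than $L$, let $P_{w,p}$ be the law of a string that begins with $w$, continues with a bit equal to 1 with probability $p$, and ends with independent uniform bits. Let $q=\lfloor\sqrt k/8\rfloor$, and let $p_i=1/2+i/(4q)$ for integers $|i|\le q$.

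The test $T$ finds the first position at which its samples disagree, and rejects if there is none. It rounds the frequency of ones at that position to the nearest $p_i$, and accepts if $i$ is even.

Under $P_{w,p_i}$, the frequency at position $|w|+1$ differs from $p_i$ by less than $1/(8q)$, except with probability at most $16q^2/k\le1/4$, by Chebyshev's inequality. This frequency then lies strictly between 0 and 1, so the test finds the right position and the right index. Thus the only correct answer to $\Upsilon_T$ at $P_{w,p_i}$ is *yes* for even $i$ and *no* for odd $i$.

STEP 2. Fix a mechanism with gap $\gamma$ and a string $w$, and let $f(p)=V(P_{w,p})$. For $|i|<q$, a strategy that is optimal at $p_i$ gives the correct answer with probability one. It therefore loses at least $\gamma$ at both $p_{i-1}$ and $p_{i+1}$. Its value is affine in $p$, so
$$f(p_{i-1})+f(p_{i+1})-2f(p_i)\ge2\gamma.$$
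Hence the sequence $f(p_i)-\gamma i^2$ is convex. Since $f$ is also convex,
$$\frac{f(0)+f(1)}2\ge\frac{f(1/4)+f(3/4)}2\ge f(1/2)+\gamma q^2.$$

The distributions $P_{w,1/2}$, $P_{w,0}$ and $P_{w,1}$ are uniform on the strings that begin with $w$, $w0$ and $w1$, respectively. So the average of $V$ over these uniform distributions rises by at least $\gamma q^2$ each time the prefix is lengthened by one bit. As $0\le V\le1$, we get $L\gamma q^2\le1$. Finally, $q^2\ge k/256$. $\square$

### 5.2 The length

Our menu lets the expert list about $k^2\ln n$ outcomes, although the test reads only $k$. This is unavoidable.

THEOREM 5.2. *Let $n$ be sufficiently large and $4000\le k\le n^{1/40}$. There is a $(k,2)$-verifiable yes/no question such that every cover of $\Delta(\Omega)$ by convex sets, each contained in a cell, has at least $\exp(ck^2\ln^2n)$ members. Hence every menu whose optimal reports always give correct answers has length at least $ck^2\ln^2n$.*

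PROOF. The second statement follows from the first, since the set on which a report is optimal is convex. Let
$$h=\lfloor n^{1/16}\rfloor,\quad\ell=\lfloor\ln h\rfloor,\quad\kappa=\lfloor k/2\rfloor,\quad q=\lfloor\kappa/10\rfloor,\quad t=2q^2\ell.$$
For large $n$ we have $t<h$. Let $X=[t]\times[h]$ and $d=|X|$, so that $d+1\le h^2$.

STEP 1. We choose the outcomes. Closed halfspaces of $\mathbb R^d$ have VC dimension $d+1$, so by Sauer's lemma they cut out at most $2^{(d+1)^2}\le2^{h^4}$ subsets of the cube $\{-1,1\}^X$. Draw a list $Z$ of $h^{14}$ independent uniform points of the cube. By Hoeffding's inequality, the probability that the frequency of some halfspace in $Z$ differs from its frequency in the cube by more than $h^{-5}$ is at most $2\cdot2^{h^4}e^{-2h^4}<1$.

Fix a list for which this does not happen, and regard its entries as distinct. The outcomes are the pairs $(x,z)\in X\times Z$. There are at most $h^{16}\le n$ of them.

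Call a distribution $\nu$ on $Z$ *flat* if $\nu(z)\le2h^3/|Z|$ for all $z$. We claim that every flat $\nu$ satisfies
$$\mathop{\mathbb E}_{z\sim\nu}\langle u,z\rangle^2\le20\ell\,\|u\|^2\qquad\text{for all }u\in\mathbb R^X.\tag{4}$$
Indeed, let $\|u\|=1$. By Hoeffding's inequality, the event $\langle u,z\rangle^2\ge10\ln h$ has frequency at most $2h^{-5}$ in the cube. It is a union of two halfspaces, so it has frequency at most $4h^{-5}$ in $Z$, and probability at most $8h^{-2}$ under $\nu$. Since $\langle u,z\rangle^2\le d\le h^2$, the expectation is at most $10\ln h+8\le20\ell$.

Applying (4) to the mean vector $B=\mathbb E_\nu z$ and using Jensen's inequality, we also get $\|B\|^2\le20\ell$.

STEP 2. We define the test. Given samples $(x_i,z_i)$, let $\hat\mu$ be the empirical distribution of $x_1,\dots,x_\kappa$, and let
$$F=\frac1\kappa\sum_{i=\kappa+1}^{2\kappa}\langle\hat\mu,z_i\rangle.$$
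The test $T$ accepts if $F\ge2/(3q)$.

Call $P$ *regular* if its marginal $\mu$ on $X$ satisfies $\mu(x)\le1/t$ for all $x$, and its marginal $\nu$ on $Z$ is flat. Mixtures of regular distributions are regular. The two halves of the sample are independent, so $\mathbb EF=\langle\mu,B\rangle$. For each fixed $z$ we have $\mathbb E\langle\hat\mu,z\rangle^2\le\langle\mu,z\rangle^2+1/\kappa$. Conditioning on $\hat\mu$, we find for regular $P$ that
$$\begin{aligned}\operatorname{Var}F&\le\frac1\kappa\sum_x\mu(x)B(x)^2+\frac1\kappa\Big(\mathop{\mathbb E}_{z\sim\nu}\langle\mu,z\rangle^2+\frac1\kappa\Big)\\&\le\frac{40\ell}{\kappa t}+\frac1{\kappa^2}=\frac{20}{\kappa q^2}+\frac1{\kappa^2}\le\frac1{50q^2}.\end{aligned}$$
Here we used (4), $\|\mu\|^2\le1/t$, $\kappa\ge2000$ and $\kappa\ge10q$.

By Chebyshev's inequality, $F$ deviates from its mean by $1/(3q)$ or more with probability at most $9/50<1/4$. So for regular $P$, the only correct answer to $\Upsilon_T$ is *yes* if $\langle\mu,B\rangle\ge1/q$, and *no* if $\langle\mu,B\rangle\le1/(3q)$.

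STEP 3. We exhibit many distributions with answer *yes*. For $y\in[h]^t$, let $\mu_y$ be uniform on the $t$ points $(i,y_i)$. Let $\nu_y$ be uniform on the entries $z\in Z$ with $\langle\mu_y,z\rangle\ge1/q$.

In the cube, this halfspace has frequency at least the probability that $t$ fair coins give exactly $q^2\ell+q\ell$ heads. By the standard bound on the probability of a type [8], this is at least $e^{-t\Lambda}/(t+1)$, where $\Lambda\le1/q^2$ is the relative entropy of a coin with heads probability $(1+1/q)/2$ with respect to a fair coin. It is therefore at least $e^{-2\ell}/(t+1)\ge h^{-3}$.

The frequency in $Z$ is then at least $h^{-3}/2$, so $\nu_y$ is well defined and flat. The product $P_y=\mu_y\otimes\nu_y$ is regular, and its only correct answer is *yes*.

STEP 4. Let $\alpha=1/180$. Suppose that a convex set contains $P_y$ for all $y$ in a set $Y$ with $|Y|\ge h^{(1-\alpha)t}$. It then contains their average $P$, which is regular.

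Draw $y$ uniformly from $Y$, and let $\pi_i$ be the largest probability of a value of $y_i$. The entropy of $y_i$ is at most $\ln2+(1-\pi_i)\ln h$. By subadditivity of entropy,
$$(1-\alpha)t\ln h\le t\ln2+\sum_i(1-\pi_i)\ln h.$$
For large $n$ this gives $\sum_i\pi_i\le2\alpha t$. The marginal $\mu$ of $P$ thus satisfies $\|\mu\|^2\le t^{-2}\sum_i\pi_i\le2\alpha/t$, and
$$\langle\mu,B\rangle^2\le\frac{2\alpha}t\cdot20\ell=\frac1{9q^2}.$$
The only correct answer at $P$ is *no*, so the convex set lies in neither cell.

Each member of the cover therefore contains $P_y$ for fewer than $h^{(1-\alpha)t}$ values of $y$. The cover has at least $h^{\alpha t}\ge\exp(ck^2\ln^2n)$ members. $\square$

### 5.3 The number of samples

The bound of Theorem 4.3 for menus is also of the right order.

PROPOSITION 5.1. *For every integer $b\ge2$ and every $0<\gamma\le1/2$, some question has a menu of length $b$ and gap $\gamma$, but is $(k,m)$-verifiable only if $k\ge cb/\gamma^2$.*

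PROOF. Let $\Omega=\{0,1\}^b$. The answers and reports are the nonzero $a\in\{0,1\}^b$, with $\Pi(a,\omega)=(1+(-1)^{a\cdot\omega})/2$. Declare $a$ correct when $\Pi(a,P)>V(P)-\gamma$. The menu then has gap $\gamma$.

Given verifying tests, some $T_a$ accepts the uniform distribution with probability at least $1/2$. For each of the $2^b-2$ other answers $a'$, the answer $a$ is wrong under
$$P_{a'}(\omega)=2^{-b}\big(1+2\gamma(-1)^{a'\cdot\omega}\big).$$
So the average of the product measures $P_{a'}^k$ is at total variation distance at least $1/4$ from uniform, and its $\chi^2$-divergence from uniform is at least $1/4$. By orthogonality of characters, this divergence equals $((1+4\gamma^2)^k-1)/(2^b-2)$. Hence $4\gamma^2k\ge\ln(1+(2^b-2)/4)\ge cb$. $\square$

## 6. COMPUTING THE PAYMENTS

The reports of Theorem 4.1 are short, but the normalizing constants in (3) are sums over all outcomes. These constants do not depend on the realized outcome. In a dynamic questionnaire, the expert can therefore supply them and prove them correct in advance.

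We use Shamir's theorem [19]: every language decidable in polynomial space has an interactive proof with a polynomial-time verifier, perfect completeness and exponentially small soundness error.

THEOREM 6.1. *Let $\Omega=\{0,1\}^d$, and let the answers be the bit strings of a fixed length. Suppose that $\Upsilon$ is verified by tests on $k$ samples, computed from the answer and the samples by a given randomized Boolean circuit of size $\sigma$, inputs included. Then $\Upsilon$ has a committed mechanism with one observation and gap at least $c/(k\ln(nk))$, in which the principal runs in time polynomial in $\sigma$.*

PROOF. STEP 1. Take the construction of Theorem 4.1 with $\varepsilon=1/8$, with its value function $V$ and its number $\gamma$. The length of a report, $H$ and $1/\gamma$ are polynomial in $\sigma$. Since $W\ge2\ln n$, the empty report shows that $V\ge1/2\ge\gamma$.

For a report $r$, let $Q_i$ be the model after $i$ corrections. Let $g_i$ and $\eta_i$ describe the $i$-th correction, and let $\zeta_i=\ln\langle e^{\eta_ig_i},Q_{i-1}\rangle$. Then
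$$\ln Q_i(\omega)=f\big(\ln Q_{i-1}(\omega)+\eta_ig_i(\omega)-\zeta_i\big),\tag{5}$$
where $f(x)=\ln((1-\delta)e^x+\delta/n)$ is 1-Lipschitz.

The $\zeta_i$ can be approximated one after another in polynomial space, by storing the earlier ones and enumerating outcomes, index tuples and random bits. The largest error in $\ln Q_i$ at most doubles at each step, apart from rounding, so polynomially many digits suffice. The same enumeration approximates $T_a(Q_r)$. Fix a deterministic polynomial-space algorithm that, given the circuit and $(a,r)$, outputs each $\zeta_i$ to within $\gamma/(30H)$, and a number $\tau$ within $1/16$ of $T_a(Q_r)$.

STEP 2. The expert sends $a$, $r$ and the claimed output of this algorithm. He then proves the claim, with soundness error at most $\gamma/10$. The selected answer is $a$. If the proof fails, or if $\tau<7/16$, he is paid zero.

Otherwise, after observing $\omega$, the principal estimates each $g_i(\omega)$ with expected error at most $\gamma/(30H)$, by running the circuit on polynomially many random index tuples. She evaluates (5) and $\Pi(r,\omega)$ from these estimates, with total rounding error at most $\gamma/30$, and pays the result clipped to $[0,1]$. When the claim is true, the expected error of this payment is at most $\gamma/10$, since $f$ is 1-Lipschitz and $W\ge1$.

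STEP 3. An optimal report $r$, an answer with $T_a(Q_r)\ge1/2$ and an honest proof earn at least $V(P)-\gamma/10$.

Suppose instead that $a$ is wrong. A false claim earns at most $\gamma/10$, and a true claim with $\tau<7/16$ earns zero. A true claim with $\tau\ge7/16$ implies $T_a(Q_r)\ge3/8\ge T_a(P)+1/8$, so that $\Pi(r,P)\le V(P)-\gamma$. In every case the expert earns at most $V(P)-9\gamma/10$. The gap is thus at least $4\gamma/5$. $\square$

The theorem places no bound on the computation of the expert.

## 7. EXAMPLES

### 7.1 Estimating a parameter

Let $\Gamma:\Delta(\Omega)\to\mathbb R$ be any function, and consider the question *"What is the value of $\Gamma$, to within $\varepsilon$?"*. Say that $\theta:\Omega^k\to\mathbb R$ *estimates* $\Gamma$ if, for every $P$, we have $|\theta-\Gamma(P)|\le\varepsilon$ with probability at least $3/4$.

PROPOSITION 7.1. *If $\Gamma$ can be estimated from $k$ samples, then the question has a menu of length at most $Ck^2\ln^2n$ and gap at least $c/(k\ln(nk))$. Conversely, if it has a mechanism with $j$ observations, length $b$ and gap $\gamma$, then $\Gamma$ can be estimated from $j\lceil256b/\gamma^2\rceil$ samples.*

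PROOF. Apply Theorem 4.1, with accuracy $1/4$, to the indicators of $\theta\le a$ and $\theta\ge a$, where $a$ ranges over the values of $\theta$. There are at most $2n^k$ such tests. Let $\psi(r)$ be a value of $\theta$ that is a median of $\theta$ under $Q_r^k$. Both of its tests accept $Q_r$ with probability at least $1/2$. If $|\psi(r)-\Gamma(P)|>\varepsilon$, one of them accepts $P$ with probability at most $1/4$, so $r$ loses at least the gap.

For the converse, take the procedure of Theorem 4.3 and replace its output by a conditional median given the sample. This at most doubles the error probability, from $1/8$ to $1/4$. $\square$

A similar statement holds for a parameter in any metric space, with elicited accuracy $3\varepsilon$. Indeed, the indicators of $\operatorname{dist}(\theta,a)\le2\varepsilon$, for $a$ in the range of $\theta$, show that the corresponding question is $(k,n^k)$-verifiable.

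### 7.2 Finding the most concordant pair

Let $f_1,\dots,f_m:\Omega^2\to[0,1]$, with $m\ge2$, and let $\omega,\omega'$ be independent draws. Consider the question *"Up to $\varepsilon$, which $f_i(\omega,\omega')$ has the largest mean?"*. After rescaling, this covers comparisons of Kendall rank correlations, and of variances or Gini mean differences of bounded variables.

With $k=O(\varepsilon^{-2}\ln m)$ samples, all the means can be estimated to within $\varepsilon/4$ with probability at least $3/4$. Let $T_i$ accept when the $i$-th estimate is within $\varepsilon/2$ of the largest. These tests verify the question, so Theorem 4.2 gives a menu of length $O(\varepsilon^{-4}\ln^2m\ln^2n)$, whatever the functions $f_i$ are.

### 7.3 Forecasting the accuracy of a learning algorithm

Let the outcomes be labeled examples, and fix any algorithm that trains a classifier on $K$ of them. Its expected accuracy on a fresh example is the mean of a bounded function of $K+1$ samples. It can thus be estimated to within $\varepsilon$ from $O(K/\varepsilon^2)$ samples. By Proposition 7.1, a principal who will see just one labeled example can elicit it with $O(K^2\varepsilon^{-4}\ln^2n)$ bits and a gap of order $\varepsilon^2/(K\ln(nK/\varepsilon))$.

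### 7.4 Entropy and uniformity

Estimating the entropy to within a sufficiently small constant, with success probability $2/3$, requires $cn/\ln n$ samples [22]. Distinguishing the uniform distribution from those at total variation distance at least $1/4$ requires $c\sqrt n$ samples [18]. Theorem 4.3 gives the following.

PROPOSITION 7.2. *For large $n$, a mechanism with $j$ observations, length $b$ and gap $\gamma$ must satisfy $jb/\gamma^2\ge cn/\ln n$ for this entropy question, and $jb/\gamma^2\ge c\sqrt n$ for this uniformity question.*

With one observation and a gap that is inverse polynomial in $\log n$, eliciting the entropy therefore takes at least $n/\operatorname{polylog}n$ bits, even if follow-up questions are allowed.

## 8. CONCLUSION AND FUTURE WORK

We characterized, up to polynomial factors, the questions that can be elicited from one outcome with short reports and a non-negligible gap. They are the questions with short answers that can be verified from few samples. For yes/no questions, over a polynomial range of sample sizes, a single penalized logarithmic score attains the best worst-case length and the best worst-case gap at once.

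Several problems remain. We do not know whether the interaction in Theorem 6.1 can be removed while keeping the principal efficient, or when the expert can also be made efficient. Theorem 5.2 concerns menus, and dynamic questionnaires might save a polynomial factor in length at a comparable gap. Finally, Theorem 5.1 shows that the dependence on $n$ cannot be removed in general. It would be useful to identify the quantity that replaces $\log n$ for a given family of tests on an infinite outcome space.

## 9. REFERENCES

[1] D. Alvarez-Melis, V. Garg, and A. T. Kalai. Why GANs Are Overkill for NLP. arXiv:2205.09838, 2022.

[2] P. D. Azar and S. Micali. Rational Proofs. In *Proceedings of STOC*, 2012.

[3] Y. Azrieli, C. Chambers, P. Healy, and N. Lambert. Elicitability. arXiv:2510.00879, 2025.

[4] A. Barron and T. Cover. Minimum Complexity Density Estimation. *IEEE Transactions on Information Theory*, 37(4), 1991.

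[5] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss Minimization Yields Multicalibration for Large Neural Networks. In *Proceedings of ITCS*, 2024.

[6] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-Observation Elicitation. In *Proceedings of COLT*, 2017.

[7] A. Chiesa and T. Gur. Proofs of Proximity for Distribution Testing. In *Proceedings of ITCS*, 2018.

[8] T. Cover and J. Thomas. *Elements of Information Theory*, second edition, Section 11.1. Wiley, 2006.

[9] C. Dwork and P. Tankala. Efficient and Private Property Testing via Indistinguishability. arXiv:2511.03653, 2025.

[10] J. Finocchiaro, V. Ganson, and D. Khurana. Smoothed Elicitation Complexity for Approximate Γ-calibration of Discrete Classification Tasks. arXiv:2605.23017, 2026.

[11] R. Frongillo and I. Kash. Elicitation Complexity of Statistical Properties. *Biometrika*, 108(4), 2021.

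[12] S. Guo, P. Hubáček, A. Rosen, and M. Vald. Rational Arguments: Single Round Delegation with Sublinear Verification. In *Proceedings of ITCS*, 2014.

[13] J. Hartline, Y. Li, L. Shan, and Y. Wu. Optimization of Scoring Rules. arXiv:2007.02905, 2020.

[14] W. Hoeffding. A Class of Statistics with Asymptotically Normal Distribution. *Annals of Mathematical Statistics*, 19(3), 1948.

[15] N. Kalton, S. Konyagin, and L. Veselý. Delta-Semidefinite and Delta-Convex Quadratic Forms in Banach Spaces. *Positivity*, 12, 2008.

[16] N. Lambert, D. Pennock, and Y. Shoham. Eliciting Properties of Probability Distributions. In *Proceedings of EC*, 2008.

[17] N. Lambert and Y. Shoham. Eliciting Truthful Answers to Multiple-Choice Questions. In *Proceedings of EC*, 2009.

[18] L. Paninski. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Transactions on Information Theory*, 54(10), 2008.

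[19] A. Shamir. IP = PSPACE. *Journal of the ACM*, 39(4), 1992.

[20] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution. In *Proceedings of CCC*, 2009.

[21] S. Vadhan and C. J. Zheng. A Uniform Min-Max Theorem with Applications in Cryptography. In *Proceedings of CRYPTO*, 2013.

[22] G. Valiant and P. Valiant. Estimating the Unseen: An n/log(n)-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs. In *Proceedings of STOC*, 2011.
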